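# A Data-Driven Exchangeable Bootstrap and a Giné–Zinn Theorem for Stationary Ergodic Martingale Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a data-driven version of the exchangeably weighted bootstrap, for weights with bounded moments of all orders. For every stationary ergodic martingale-difference sequence with a countable index set and a square integrable envelope, it converges in probability if and only if the uniform central limit theorem holds. No entropy or mixing condition is imposed. The ordinary exchangeable bootstrap does not have this property. We also study triangular arrays in a separable Banach space whose variance need not accumulate linearly in time. Under Lindeberg-type conditions, some estimator of the limit law is consistent for all arrays with tight partial sums if and only if the space has Garling's property UMD⁺, and the ordinary bootstrap is then consistent. Consistency of the ordinary bootstrap is equivalent to this tightness, for all arrays satisfying the Lindeberg-type conditions, exactly in UMD spaces.

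*2020 Mathematics Subject Classification.* Primary 60F17, 62G09; Secondary 60G42, 46B09.

*Key words and phrases.* Uniform CLT, martingale difference array, exchangeable bootstrap, Giné–Zinn theorem, UMD space.

## 1. Introduction and Motivation

We want to estimate the limit law of the process $S_n(f)=\sum_{j\le n}V_{nj}(f)$, $f\in\mathcal F$, from one row of a martingale-difference array $\{V_{nj}\}$. For i.i.d. observations the problem has a complete solution. Giné, E. and Zinn, J. [8] proved that, under measurability conditions, Efron's bootstrap converges in probability to a tight Gaussian limit exactly when the uniform central limit theorem (CLT) holds. The bootstrap is therefore justified however the CLT was obtained. Præstgaard, J. and Wellner, J. A. [18] extended the direct half to exchangeable weights, and Lin, Z. and Han, F. [14] recently proved an analogue for generative bootstraps under domination conditions.

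For martingales we know of no such theorem. Uniform CLTs under entropy-type conditions appear in Levental, S. [13], Bae, J., Jun, D., and Levental, S. [1] and Nishiyama, Y. [16]. Pauly, M. [17] treated the weighted bootstrap in finite dimension. Bouzebda, S. and Limnios, N. [4], whose paper is our starting point, considered function-indexed arrays under the uniformly integrable entropy condition, following the work of Kosorok, M. R. [11] on independent summands. In these approaches the bootstrap is justified by the same sufficient conditions that give the CLT. We ask whether the CLT itself suffices.

For the ordinary exchangeable bootstrap it does not, even for a bounded stationary ergodic sequence (Example 3.8). Our main result, Theorem 3.1 with Corollary 3.2, restores the Giné–Zinn equivalence for a modified procedure, the *screened bootstrap*. It covers every stationary ergodic martingale-difference sequence with countable $\mathcal F$ and square integrable envelope. Throughout, the weights have bounded moments of all orders.

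The procedure resamples only those coordinates on which the two halves of the sample have almost the same quadratic variation. On these coordinates the quadratic variation of the second half was predicted at mid-time. As in Lévy's characterization of Brownian motion, this forces Gaussian behaviour, however slowly the ergodic averages converge. The difficulty is that the number of coordinates is chosen after the second half has been seen. We overcome it with a pathwise inequality that treats all dimensions at once (Lemma 5.1).

This argument uses the linear growth of the variance in time. Without it, the geometry of the space decides the question. For arrays in a separable Banach space that satisfy Lindeberg-type conditions and have tight partial sums, either the ordinary bootstrap is always consistent or no estimator is. The first case is that of the UMD⁺ spaces (Theorem 3.4).

Section 2 fixes the notation and recalls the tools. Section 3 states the results, followed by examples and comments. Section 4 discusses their scope, and Section 5 contains the proofs.

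## 2. Some Preliminaries and Notation

Let $\mathcal F=\{f_1,f_2,\dots\}$ be countable, with a fixed enumeration, and put $\mathcal F_m=\{f_1,\dots,f_m\}$. Let $B(\mathcal F)$ be the space of bounded functions on $\mathcal F$, with the supremum norm $\|\cdot\|$. For each $n$, let $V_{n1},\dots,V_{nn}$ take values in $B(\mathcal F)$. We assume that, for every $f$, the variables $V_{nj}(f)$ are square integrable martingale differences for one filtration $(\mathcal E_{nj})_{0\le j\le n}$. Put
$$S_{nk}=\sum_{j\le k}V_{nj},\qquad S_n=S_{nn},\qquad S_n^t=S_{n,\lfloor nt\rfloor},\qquad J_n=\max_{j\le n}\|V_{nj}\|.$$
We consider two conditions.

**A.1** $\mathbb EJ_n^2\to0$.

**A.2** There is a nonrandom covariance $\Gamma$ such that $\sum_{j\le nt}V_{nj}(f)V_{nj}(g)\to t\,\Gamma(f,g)$ in probability, for all $t\in[0,1]$ and $f,g\in\mathcal F$.

**Theorem 2.1** ([15]; [6, Theorem 7.1.4]). *Let $\{X_{nj}\}$ be a martingale-difference array in $\mathbb R^d$ with $\mathbb E\max_j\|X_{nj}\|^2\to0$. If $\sum_jX_{nj}X_{nj}^\top$ converges in probability to a constant matrix $\Gamma$, then $\sum_jX_{nj}$ converges in law to $N(0,\Gamma)$. If $\sum_{j\le nt}X_{nj}X_{nj}^\top\to t\Gamma$ in probability for every $t$, then the partial-sum process converges in the Skorokhod space to a Brownian motion with covariance $\Gamma$.*

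Weak convergence, written $\rightsquigarrow$, is understood as in van der Vaart, A. W. and Wellner, J. A. [19]. For a bootstrap process $Y_n$, we write $Y_n\rightsquigarrow_PZ$ if
$$\sup_{h\in BL_1}|\mathbb E_Wh(Y_n)-\mathbb Eh(Z)|\to0\quad\text{in outer probability}.$$
Here $BL_1$ is the set of 1-Lipschitz functions bounded by 1, and $\mathbb E_W$ integrates over the resampling variables only.

Let $\rho(f,g)^2=\Gamma(f,f)-2\Gamma(f,g)+\Gamma(g,g)$ and
$$w_\delta(x)=\tfrac12\sup\{|x(f)-x(g)|:\rho(f,g)\le\delta\}.$$
Define $w_{\delta,m}$ in the same way with $f,g\in\mathcal F_m$. These are 1-Lipschitz seminorms. Nonnegative variables $Y_n(\delta)$ are called *negligible* if
$$\lim_{\delta\to0}\limsup_n\mathbb E[1\wedge Y_n(\delta)]=0.$$

We use the following standard criterion [19, Section 1.5 and the proof of Theorem 2.9.6]. Suppose that the finite-dimensional laws of $Y_n$ converge to the centred Gaussian laws with covariance $\Gamma$. Then $Y_n$ converges weakly to a tight limit if and only if
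$$(\mathcal F,\rho)\text{ is totally bounded and }w_\delta(Y_n)\text{ is negligible}.\tag{2.1}$$
The limit then has uniformly $\rho$-continuous paths. The same criterion applies to $\rightsquigarrow_P$ when the conditional finite-dimensional laws converge in probability.

We write $G_R$ for a centred Gaussian vector with covariance $R$, generated independently of everything else, and $\mathbb E_G$ for its expectation with $R$ fixed. By Latała, R. [12], there is an absolute constant $C$ such that every seminorm $w$ with $\mathbb Ew(G_R)>0$ satisfies
$$\mathbb P\{w(G_R)\le t\,\mathbb Ew(G_R)\}\le Ct,\qquad t>0.\tag{2.2}$$
In particular, $\mathbb E[1\wedge w(G_R)]$ and $1\wedge\mathbb Ew(G_R)$ agree up to an absolute factor.

Finally, let $\mathbb B$ be a separable real Banach space, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. For $x=(x_1,\dots,x_k)\in\mathbb B^k$ put
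$$r(x)=\Big(\mathbb E_\varepsilon\Big\|\sum_j\varepsilon_jx_j\Big\|^2\Big)^{1/2}.$$
This norm does not increase when the $x_j$ are multiplied by numbers in $[-1,1]$. It dominates $(\sum_jf(x_j)^2)^{1/2}$ for every $f$ in the unit ball of $\mathbb B^*$.

For a finite square integrable martingale $M$ starting at 0, let $M^*=\max_k\|M_k\|$, and let $r(M)$ be $r$ of its difference sequence. Following Garling, D. J. H. [7], $\mathbb B$ is **UMD⁺** if $\|r(M)\|_2\le K\|M^*\|_2$ for some $K$ and all $M$. It is **UMD⁻** if $\|M^*\|_2\le K\|r(M)\|_2$ for some $K$ and all $M$. It is UMD if and only if both hold. A UMD⁺ space is superreflexive, and so has finite cotype; see [7, 10].

## 3. Main Results

Let $W_{n1},\dots,W_{nn}$ be weights independent of the array, and put $\xi_{nj}=\sqrt n\,(W_{nj}-\overline W_n)$. The ordinary bootstrap process of [4] is
$$\widehat S_n=\sqrt n\sum_{j\le n}W_{nj}\big(V_{nj}-S_n/n\big)=\sum_{j\le n}\xi_{nj}V_{nj}.$$
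We assume the following.

**W.1** The vector $(W_{n1},\dots,W_{nn})$ is exchangeable.

**W.2** $\sigma_n^2:=n^{-1}\sum_j\xi_{nj}^2\to1$ in probability.

**W.3** $\sup_n\mathbb E|\xi_{n1}|^q<\infty$ for every $q\ge1$.

To define the screened bootstrap, split the row into the halves $j\le n/2$ and $j>n/2$. For $a=1,2$, let $H_{na}$ be the sum of the $V_{nj}$ over half $a$, and let $Q_{na}(f,g)$ be the sum of the $V_{nj}(f)V_{nj}(g)$ over that half. Put $Q_n=Q_{n1}+Q_{n2}$ and
$$\Delta_n(m)=\max_{f,g\in\mathcal F_m}\Big\{|Q_{n1}(f,g)-Q_{n2}(f,g)|+J_n\big(1+Q_n(f,f)\big)+n^{-1/2}|S_n(f)|\Big\}.$$
Let $\widehat m$ be the largest $m\le n$ with $\Delta_n(m)\le m^{-8}$, and let $\widehat m=1$ if there is none.

For $f\in\mathcal F_{\widehat m}$ put $\widehat\pi f=f$. For the other $f$, let $\widehat\pi f$ be the first nearest point of $\mathcal F_{\widehat m}$ in the pseudometric
$$\widehat d_n(f,g)=\int_0^11\wedge|S_n^t(f)-S_n^t(g)|\,dt.$$
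With two further independent signs $\varepsilon_1,\varepsilon_2$, the **screened bootstrap process** is
$$\widetilde S_n(f)=\widehat S_n(\widehat\pi f)+\sum_{a=1}^2\varepsilon_a\big(H_{na}(f)-H_{na}(\widehat\pi f)\big).$$
Thus the selected coordinates are resampled term by term, and the remainder is resampled in two blocks. Nothing in the definition depends on the law of the array.

**Theorem 3.1.** *Let $\mathcal F$ be countable, and assume A.1, A.2 and W.1–W.3.*

*(a) Suppose that $S_n^t$ converges weakly to a tight limit for every $t\in(0,1]$, and let $Z$ be the limit of $S_n$. Then $\widetilde S_n\rightsquigarrow_PZ$.*

*(b) Suppose that each row is stationary and that $\widetilde S_n\rightsquigarrow_PZ$ for some tight $Z$. Then $S_n\rightsquigarrow Z$.*

**Corollary 3.2.** *Let $\mathcal F$ be countable, and let $(D_j)$ be a stationary ergodic martingale-difference sequence in $B(\mathcal F)$ with $\mathbb E\|D_1\|^2<\infty$. Take $V_{nj}=D_j/\sqrt n$ and assume W.1–W.3. Then, for every tight $Z$,*
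$$\frac1{\sqrt n}\sum_{j\le n}D_j\rightsquigarrow Z\qquad\Longleftrightarrow\qquad\widetilde S_n\rightsquigarrow_PZ.$$

Multipliers chosen independently of the data cannot achieve Theorem 3.1(a). This includes block multipliers with any deterministic block lengths.

**Proposition 3.3.** *Let $\mathcal F$ be countably infinite, and let $(\xi_{nj})_{j\le n}$ have arbitrary joint laws. There is an array, independent of the $\xi_{nj}$, that satisfies A.1, A.2 and the hypothesis of Theorem 3.1(a), but for which $\sum_j\xi_{nj}V_{nj}\rightsquigarrow_PZ$ fails.*

We now drop the linearity in $t$ required by A.2. A martingale-difference array in $\mathbb B$ is called *regular* if it satisfies A.1 and there is a centred Gaussian $Z$ in $\mathbb B$, possibly degenerate, such that
$$\sum_{j\le n}f(V_{nj})^2\to\mathbb Ef(Z)^2\quad\text{in probability, for all }f\in\mathbb B^*.$$
It has *tight partial sums* if for each $\eta>0$ there is a compact set $K$ with
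$$\limsup_n\mathbb P\Big\{\max_{k\le n}\operatorname{dist}(S_{nk},K)>\eta\Big\}\le\eta .$$
For a regular array this implies $S_n\rightsquigarrow Z$. It follows from any functional CLT in the Skorokhod space. It also follows from $S_n\rightsquigarrow Z$ when the $\|S_n\|$ are uniformly integrable, by Doob's inequality for the distance to a compact convex set.

An *estimator* is a sequence of measurable maps $T_n$ from $\mathbb B^n$ to the probability laws on $\mathbb B$. It is *consistent* for a regular array if the bounded Lipschitz distance between $T_n(V_{n1},\dots,V_{nn})$ and the law of $Z$ tends to 0 in probability.

**Theorem 3.4.** *Let $\mathbb B$ be a separable Banach space and assume W.1–W.3. The following are equivalent.*

*(i) $\mathbb B$ is UMD⁺.*

*(ii) $\widehat S_n\rightsquigarrow_PZ$ for every regular array with tight partial sums.*

*(iii) Some estimator is consistent for every regular array with tight partial sums.*

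**Theorem 3.5.** *Assume W.1–W.3. A separable Banach space is UMD if and only if, for every regular array in it, tightness of the partial sums is equivalent to $\widehat S_n\rightsquigarrow_PZ$.*

### 3.1. Examples

**Example 3.6** (Weights). Conditions W.1–W.3 hold for Efron's bootstrap, where $\sqrt n\,W_n$ is multinomial, and for the Bayesian bootstrap, where $W_n/\sqrt n$ is uniform on the simplex. They also hold for the suitably normalized delete-$h$ jackknife with $h/n\to\alpha\in(0,1)$.

**Example 3.7** (Marked empirical processes). Let $(X_j,Y_j)$ be stationary and ergodic, and suppose that $Y_j$ has conditional mean zero given the past. Let $\mathcal F$ be a countable class with envelope $F$ and $\mathbb E[Y_1^2F(X_0)^2]<\infty$. Corollary 3.2 applies to $D_j(f)=Y_jf(X_{j-1})$. Every proof of the uniform CLT for this process therefore also justifies the screened bootstrap.

**Example 3.8** (Failure of the ordinary bootstrap). Call a *burst* the following martingale started at 0. From $y\in\{0,1,-1\}$ it moves to $\pm1$ with probability $1/4$ each, and to $\pm2$ with probability $(1\pm y)/4$. It ends on reaching $\pm2$.

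Let $\mathcal F=\mathbb N$, with independent coordinates. At each step at which coordinate $i$ is idle, it makes the first move of a new burst with probability $1/i$. Let $D_j(i)$ be the increment of the current burst, or 0 if there is none, and take the stationary version. Then $(D_j)$ is an ergodic martingale-difference sequence with $\|D_j\|\le3$.

We show in Section 5.3 that the uniform CLT holds, so the screened bootstrap is consistent. However, there is $c>0$ such that, for all large $n$, $\|\widehat S_n\|\ge c\sqrt n$ with conditional probability at least $c$.

### 3.2. Comments

Screening has no first-order effect when it is unnecessary. If the hypotheses of Theorem 3.1(a) hold and $\widehat S_n\rightsquigarrow_PZ$, then (5.4) below gives $\|\widetilde S_n-\widehat S_n\|\to0$ in probability.

The closest result to Theorem 3.5 is due to Bodó, G. and Yaroslavtsev, I. [2]. They characterize UMD by the simultaneous convergence to zero of tangent conditionally symmetric processes. Like theirs, our argument rests on Burkholder's techniques. The additional content of Theorem 3.4 is statement (iii), which concerns all estimators.

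Theorem 3.5 applies to $L^p[0,1]$ for $1<p<\infty$. Theorem 3.4 rules out a universally consistent estimator in $c_0$, $C[0,1]$ and $L^1[0,1]$. The recent preprint [20] constructs a UMD⁺ space that is not UMD, so the two theorems describe different classes of spaces.

## 4. Concluding Remarks

For stationary ergodic martingale differences with a countable index set and a square integrable envelope, the uniform CLT is the only condition needed for the screened bootstrap. For regular arrays with tight partial sums and no homogeneity in time, no procedure is consistent in more Banach spaces than the ordinary bootstrap.

The results concern convergence in probability and give no rates. The threshold $m^{-8}$ was chosen to keep the proofs short, and we do not propose it as a practical tuning rule. The moment condition W.3 is stronger than the conditions on the weights in [4].

## 5. Proofs

The constants $c,C>0$ may change from line to line. They depend at most on the weights and, in Section 5.4, on $\mathbb B$. On $\mathbb R^m$, $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm. Lipschitz constants refer to $\|\cdot\|$. The symbol $\preceq$ denotes the semidefinite order, and $g$ denotes a standard normal variable unless it is an element of $\mathcal F$.

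### 5.1. Two Gaussian approximations

For a 1-Lipschitz function $\varphi$ on $\mathbb R^m$, put $u(x,R)=\mathbb E\varphi(x+G_R)$. For covariance matrices $R$ and $R'$,
$$|u(x,R+R')-u(x,R)|\le\mathbb E\|G_{R'}\|\le(\operatorname{tr}R')^{1/2}.\tag{5.1}$$
If $R\succeq sI$ with $s>0$, then $u(\cdot,R)$ is smooth and
$$\Big|\frac{d^3}{dt^3}u(x+ty,R)\Big|\le s^{-1}\|y\|\,|y|^2.\tag{5.2}$$
To see this, put one derivative on $\varphi$ and two on the density of $G_{sI}$, and use $\mathbb E|g^2-1|\le1$.

The first lemma is the key step. Completing a martingale by a Gaussian variable that carries the unspent variance is a classical form of Lindeberg's method; see Bolthausen, E. [3]. Here we use the observed quadratic variation, and we let the dimension decrease along the path.

Let $X_1,\dots,X_N$ be $B(\mathbb N)$-valued martingale differences for a filtration $(\mathcal G_k)$. Put
$$H_k=\sum_{j\le k}X_j,\qquad Q_k=\sum_{j\le k}X_jX_j^\top,\qquad J_k=\max_{j\le k}\|X_j\|,$$
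with $J_0=0$. Let $\Sigma$ be a $\mathcal G_0$-measurable covariance on $\mathbb N$. Let $A_m$ be the event that, for all $i,i'\le m$,
$$J_N\big(1+Q_N(i,i)\big)\le m^{-8}\qquad\text{and}\qquad|Q_N(i,i')-\Sigma(i,i')|\le m^{-8}.$$

**Lemma 5.1.** *For $m_0\le m\le m_1$, let $\varphi_m$ be a nonnegative 1-Lipschitz function of the first $m$ coordinates, and suppose that $\varphi_{m_0}\le\dots\le\varphi_{m_1}$. Then*
$$\mathbb E\Big[\max_{m_0\le m\le m_1}\varphi_m(H_N)\mathbf 1_{A_m}\,\Big|\,\mathcal G_0\Big]\le\mathbb E_G\varphi_{m_1}(G_\Sigma)+\frac{16}{m_0}+\mathbb E[J_N\mid\mathcal G_0].$$

*Proof.* Call $m\in[m_0,m_1]$ *alive at time $k$* if $J_k(1+Q_k(i,i))\le m^{-8}$ for all $i\le m$, and $Q_k\preceq\Sigma+m^{-5}I$ on the first $m$ coordinates. This property passes to smaller $m$ and to smaller $k$. Let $\mu_k$ be the largest index alive at time $k$, when there is one. Then $\mu_0=m_1$.

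For $m$ alive at time $k$, define the $m\times m$ matrix
$$R_{mk}=\Sigma+2m^{-5}I-Q_k\succeq m^{-5}I.$$
Let $u_m$ be the function $u$ associated with $\varphi_m$. Put $\Psi_k=u_{\mu_k}(H_k,R_{\mu_kk})$, and put $\Psi_k=0$ if no index is alive.

By (5.1),
$$\Psi_0\le\mathbb E_G\varphi_{m_1}(G_\Sigma)+2m_0^{-2}.$$
On $A_m$ the index $m$ is alive at time $N$, and the leading $m\times m$ block of $R_{\mu_NN}$ has trace at most $3m^{-4}$. Since $\varphi_m\le\varphi_{\mu_N}$, (5.1) gives
$$\max_m\varphi_m(H_N)\mathbf 1_{A_m}\le\Psi_N+2m_0^{-2}.$$

Let $p_k$ be the gradient of $u_m(\cdot,R_{m,k-1})$ at $H_{k-1}$, where $m=\mu_{k-1}$. Put $p_k=0$ if no index is alive at time $k-1$. The vector $p_k$ is $\mathcal G_{k-1}$-measurable and has $\ell^1$ norm at most 1. We bound
$$e_k=\Psi_k-\Psi_{k-1}-\langle p_k,X_k\rangle$$
in three cases. It vanishes if no index is alive at time $k-1$.

*Case 1: $\mu_k=\mu_{k-1}=m$.* Let $h(t)=u_m(H_{k-1}+tX_k,R_{mk})$. Since $R_{m,k-1}=R_{mk}+X_kX_k^\top$, we have
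$$e_k=h(1)-\mathbb Eh(g)-\mathbb Eh'(g).$$
This expression vanishes when $h$ is a quadratic polynomial. Taylor's formula and (5.2) therefore give
$$e_k\le\Big(\tfrac16+\tfrac16\mathbb E|g|^3+\tfrac12\Big)\sup|h'''|\le m^5J_k\sum_{i\le m}X_k(i)^2.$$
Let $k'$ be the last time at which this case occurs with a given $m$. The corresponding $e_k$ sum to at most $m^5J_{k'}\sum_{i\le m}Q_{k'}(i,i)\le m^{-2}$.

*Case 2: $\mu_k=l<m=\mu_{k-1}$.* Now $\|X_k\|\le l^{-8}$. The matrix $R_{l,k-1}$ exceeds the leading block of $R_{m,k-1}$ by $2(l^{-5}-m^{-5})I$. Using (5.1) twice, and $\varphi_l\le\varphi_m$, we get
$$\Psi_k\le u_l(H_{k-1},R_{l,k-1})+2\|X_k\|\le\Psi_{k-1}+2l^{-2}+2\|X_k\|.$$
Hence $e_k\le5l^{-2}$. This case occurs at most once for each $l$.

*Case 3: some index is alive at time $k-1$, and none at time $k$.* Since $\Psi_{k-1}\ge0$, we have $e_k\le J_N$. This case occurs at most once.

Altogether,
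$$\Psi_N\le\Psi_0+\sum_k\langle p_k,X_k\rangle+6\sum_{m\ge m_0}m^{-2}+J_N.$$
The sum over $k$ has conditional mean zero given $\mathcal G_0$, and $\sum_{m\ge m_0}m^{-2}\le2/m_0$. The lemma follows. □

The second lemma uses the coupling of Hájek, J. [9].

**Lemma 5.2.** *Assume W.1 and W.3. Let $x_1,\dots,x_n\in\mathbb R^m$, $Q=\sum_jx_jx_j^\top$ and $J=\max_j\|x_j\|$. Suppose that $J(1+Q(i,i))\le m^{-8}$ for all $i$, and that $n^{-1/2}\|\sum_jx_j\|\le m^{-8}$. Then every 1-Lipschitz $\varphi$ satisfies*
$$\Big|\mathbb E\varphi\Big(\sum_j\xi_{nj}x_j\Big)-\mathbb E\varphi(\sigma_nG_Q)\Big|\le C(m^{-2}+n^{-1/30}).$$

*Proof.* Let $a_1\le\dots\le a_n$ be the ordered values of the $\xi_{nj}$, and let $A=\max_j|a_j|$. Take independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, independent of $a$, with ranks $R_j$. By W.1 we may suppose that $\xi_{nj}=a_{R_j}$.

Put $\zeta_j=a_{\lceil nU_j\rceil}$ and $\delta_j=\xi_{nj}-\zeta_j$. Given $a$, the $\zeta_j$ are i.i.d. with mean 0 and variance $\sigma_n^2$.

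The sequences $(\xi_{nj})$ and $(\zeta_j)$ are similarly ordered. So $n^{-1}\sum_j|\delta_j|$ is the $L^1$ distance between their empirical distribution functions, and its conditional mean given $a$ is at most $A/\sqrt n$. By W.3 with $q=20$, $\mathbb EA^2\le Cn^{1/10}$. Since $|\delta_j|\le2A$, it follows that $\mathbb E\delta_1^2\le Cn^{-2/5}$.

Next, $Q(i,i)^3\le nJ^2Q(i,i)^2\le nm^{-16}$, so $\operatorname{tr}Q\le n^{1/3}$. The $\delta_j$ are exchangeable, and hence
$$\mathbb E\Big|\sum_j\delta_j(x_j-\bar x)\Big|^2\le2\,\mathbb E\delta_1^2\,\operatorname{tr}Q\le Cn^{-1/15}.$$
Also $\sum_j\xi_{nj}=0$ and $\mathbb E\|\bar x\sum_j\zeta_j\|\le Cm^{-8}$. We may therefore replace $\sum_j\xi_{nj}x_j$ by $\sum_j\zeta_jx_j$.

Replacing $\varphi$ by $u(\cdot,m^{-5}I)$ changes it by at most $m^{-2}$. Given $a$, now replace the $\zeta_j$ one at a time by independent $N(0,\sigma_n^2)$ variables. The first two moments agree. By (5.2) and W.3, the expected total error is at most $Cm^5J\operatorname{tr}Q\le Cm^{-2}$. □

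Lemma 5.2 implies that the conditional finite-dimensional laws of $\widehat S_n$ converge in probability to the Gaussian limit, both under A.1–A.2 and for regular arrays. Indeed, fix $d$ coordinates, or $d$ unit functionals, and add zero coordinates to reach any fixed dimension $m\ge d$. By A.1 and Theorem 2.1, the hypotheses of the lemma hold with probability tending to 1. The matrix $Q$ converges, $\sigma_n\to1$, and $m$ is arbitrary.

### 5.2. Proof of Theorem 3.1 and Corollary 3.2

For fixed $m$, $\Delta_n(m)\to0$ in probability. Hence $\widehat m\to\infty$ in probability. The processes $\widetilde S_n$ and $\widehat S_n$ agree on $\mathcal F_{\widehat m}$, so they have the same finite-dimensional limits. Since $\Delta_n$ is nondecreasing,
$$\widehat m\ge2\quad\Longrightarrow\quad\Delta_n(m)\le m^{-8}\ \text{ for all }m\le\widehat m.\tag{5.3}$$
Put $\gamma_n(\delta,m)=\mathbb E_Gw_{\delta,m}(G_{Q_{n1}})$. This is nondecreasing in $m$ and is determined by the first half of the row.

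**Lemma 5.3.** *Assume A.1, A.2 and W.1–W.3. If one of*
$$\text{(I)}\ \ w_{\delta,\widehat m}(H_{n2}),\qquad\text{(II)}\ \ \gamma_n(\delta,\widehat m),\qquad\text{(III)}\ \ w_{\delta,\widehat m}(\widehat S_n)$$
*is negligible, then all three are.*

*Proof.* We apply Lemma 5.1 to the second half of the row, with $\mathcal G_0=\mathcal E_{n,\lfloor n/2\rfloor}$ and $\Sigma=Q_{n1}$. Since that lemma is conditional, its two indices may be $\mathcal G_0$-measurable. By (5.3), $A_m$ holds whenever $2\le m\le\widehat m$. Fix $a,b>0$ and $m_0\ge2$.

*(II) implies (I).* Let $m_1$ be the largest $m\le n$ with $\gamma_n(\delta,m)\le a$; it exists because $w_{\delta,1}=0$. If $\gamma_n(\delta,\widehat m)\le a$, then $\widehat m\le m_1$. On $\{m_1\ge m_0\}$ apply Lemma 5.1 with $\varphi_m=w_{\delta,m}$. Markov's inequality gives
$$\mathbb P\{w_{\delta,\widehat m}(H_{n2})>b\}\le\mathbb P\{\gamma_n(\delta,\widehat m)>a\}+\mathbb P\{\widehat m<m_0\}+\frac{a+16/m_0+\mathbb EJ_n}{b}.$$
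Let $n\to\infty$, $m_0\to\infty$, $\delta\to0$ and $a\to0$, in this order.

*(I) implies (II).* Let $m_*$ be the smallest $m\in[m_0,n]$ with $\gamma_n(\delta,m)>a$, and let $m_*=\infty$ if there is none. On $\{m_*<\infty\}$ apply Lemma 5.1 with the single index $m_*$ and $\varphi=(2b-w_{\delta,m_*})_+$. By (2.2), $\mathbb E_G\varphi(G_\Sigma)\le Cb^2/a$.

Suppose that $\widehat m\ge m_0$, $\gamma_n(\delta,\widehat m)>a$ and $w_{\delta,\widehat m}(H_{n2})\le b$. Then $m_*\le\widehat m$, the event $A_{m_*}$ holds, and $\varphi(H_{n2})\ge b$. Therefore
$$\mathbb P\{\gamma_n(\delta,\widehat m)>a\}\le\mathbb P\{w_{\delta,\widehat m}(H_{n2})>b\}+\mathbb P\{\widehat m<m_0\}+\frac{Cb}a+\frac{16/m_0+\mathbb EJ_n}b.$$
Let $n\to\infty$, $m_0\to\infty$, $\delta\to0$ and $b\to0$, in this order.

*(II) is equivalent to (III).* Suppose that $m=\widehat m\ge2$. On $\mathcal F_m$, both $Q_n$ and $2Q_{n1}$ lie below $Q_n+m^{-7}I$, and the differences have trace at most $2m^{-6}$. Lemma 5.2 and (5.1) thus give
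$$\mathbb E\big[1\wedge w_{\delta,\widehat m}(\widehat S_n)\big]-\mathbb E\big[1\wedge\sqrt2\,\sigma_nw_{\delta,\widehat m}(G_{Q_{n1}})\big]\to0.$$
The equivalence follows from W.2 and the remark after (2.2). □

In both parts of the theorem we shall prove that
$$\kappa_n:=\sup_f\rho(f,\widehat\pi f)\to0\quad\text{in probability}.\tag{5.4}$$
In both parts $(\mathcal F,\rho)$ is totally bounded, by (2.1). Let $\mathcal N_\delta$ be a finite $\delta$-net. It is contained in $\mathcal F_{\widehat m}$ with probability tending to 1.

Fix $\eta>4\delta$. On $\{\kappa_n>\eta\}$, take the first $f$ with $\rho(f,\widehat\pi f)>\eta$, and the first net points $g$ and $g'$ within $\delta$ of $f$ and $\widehat\pi f$. They depend on the data only, and $\rho(g,g')\ge\eta/2$.

*Proof of (a).* Put $e_n(\delta)=\sup\{\widehat d_n(f,f'):\rho(f,f')\le\delta\}$. Then
$$e_n(\delta)\le\int_0^11\wedge2w_\delta(S_n^t)\,dt.$$
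This is negligible, by (2.1) for each $t$, the reverse Fatou lemma and dominated convergence. If $\mathcal N_\delta\subset\mathcal F_{\widehat m}$, then $\widehat d_n(f,\widehat\pi f)\le e_n(\delta)$ for every $f$. If also $\kappa_n>\eta$, then $\widehat d_n(g,g')\le3e_n(\delta)$.

Let $\overline{\mathcal F}$ be the compact metric completion of $(\mathcal F,\rho)$. Let $(Z_t)$ be a continuous Brownian motion in $C(\overline{\mathcal F})$ with $Z_1$ distributed as $Z$. We claim that
$$D_\eta:=\inf_{\rho(f,f')\ge\eta/2}\int_0^11\wedge|Z_t(f)-Z_t(f')|\,dt>0\quad\text{almost surely},$$
where $f,f'\in\overline{\mathcal F}$ and $\inf\emptyset=\infty$.

If $D_\eta=0$, compactness gives $f,f'$ with $\rho(f,f')\ge\eta/2$ and $Z_t(f)=Z_t(f')$ for all $t$. Consider the sum of the squared increments of $Z_t(f)-Z_t(f')$ on the grid of mesh $1/k$. By the law of large numbers in $C(\overline{\mathcal F}\times\overline{\mathcal F})$, it converges to $\rho(f,f')^2$ uniformly in $(f,f')$. The convergence holds in probability, hence almost surely along a subsequence. This proves the claim.

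Apply Theorem 2.1 on the finite set $\mathcal N_\delta$. For every $b>0$ we obtain
$$\limsup_n\mathbb P\{\kappa_n>\eta\}\le\limsup_n\mathbb P\{3e_n(\delta)>b\}+\mathbb P\{D_\eta\le b\}.$$
Letting $\delta\to0$ and then $b\to0$ proves (5.4).

By hypothesis, $w_\delta(H_{n1})$ and $w_\delta(H_{n2})$ are negligible. Lemma 5.3 shows that (III) is negligible. On $\{\kappa_n\le\delta\}$,
$$w_\delta(\widetilde S_n)\le w_{3\delta,\widehat m}(\widehat S_n)+2w_\delta(H_{n1})+2w_\delta(H_{n2}).$$
So (2.1) gives $\widetilde S_n\rightsquigarrow_PZ$. □

*Proof of (b).* Put $Y_n=\widehat S_n\circ\widehat\pi$ and $L_{na}=H_{na}-H_{na}\circ\widehat\pi$. By (2.1), $w_\delta(\widetilde S_n)$ is negligible. Each choice of the two signs has probability $1/4$, so all four quantities $w_\delta(Y_n\pm L_{n1}\pm L_{n2})$ are negligible. Hence so are $w_\delta(Y_n)$ and $w_\delta(L_{n2})$. Since $Y_n=\widehat S_n$ on $\mathcal F_{\widehat m}$, (III) is negligible. By Lemma 5.3, so is (I).

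We have $Y_n(f)=Y_n(\widehat\pi f)$ for all $f$. On $\{\kappa_n>\eta\}$ this gives $|Y_n(g)-Y_n(g')|\le4w_\delta(Y_n)$. The pair $(g,g')$ depends only on the data and ranges over a finite set. For each possible pair, the conditional law of $Y_n(g)-Y_n(g')$ converges in probability to a normal law with standard deviation at least $\eta/2$. Therefore
$$\limsup_n\mathbb P\{\kappa_n>\eta\}\le\limsup_n\mathbb P\{4w_\delta(Y_n)>b\}+2b/\eta,$$
which proves (5.4).

On $\{\kappa_n\le\delta\}$,
$$w_\delta(H_{n2})\le w_\delta(L_{n2})+w_{3\delta,\widehat m}(H_{n2}).$$
So $w_\delta(H_{n2})$ is negligible. By stationarity, $H_{n1}$ has the law of $H_{n2}$ with at most one term removed. By A.1, $w_\delta(H_{n1})$ is negligible too. Theorem 2.1 and (2.1) now give $S_n\rightsquigarrow Z$. □

*Proof of Corollary 3.2.* Condition A.1 holds because the $\|D_j\|^2$ are identically distributed and integrable. Condition A.2 is the ergodic theorem. Finally, $S_n^t=(\lfloor nt\rfloor/n)^{1/2}S_{\lfloor nt\rfloor}$, so the CLT implies the hypothesis of Theorem 3.1(a). □

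### 5.3. The counterexamples

Put $\xi_{n,n+1}=0$ and $\Lambda_n=\sum_{j\le n}|\xi_{nj}-\xi_{n,j+1}|$. Summation by parts gives
$$\sum_j\xi_{nj}V_{nj}=\sum_j(\xi_{nj}-\xi_{n,j+1})S_{nj}.\tag{5.5}$$

*Proof of Proposition 3.3.* Suppose first that $\Lambda_n$ is bounded in probability, and choose $L$ with $\mathbb P\{\Lambda_n>L\}\le1/4$ for all $n$. Take $V_{nj}(f)=\varepsilon_j/\sqrt n$ for all $f$. The event $\max_j\|S_{nj}\|\le1/(10L)$ has a positive limiting probability. On this event, by (5.5), the multiplier sum has norm at most $1/10$ with conditional probability at least $3/4$. Its conditional law thus stays away from the standard normal limit.

Otherwise there are $b_n\to0$ with $\limsup_n\mathbb P\{b_n\Lambda_n\ge1\}>0$. Let the coordinates of $(S_{nj}/b_n)_j$ be independent bursts, held constant after they end. Since $\|S_{nj}\|\le2b_n$, the hypotheses hold with $Z=0$. There are infinitely many coordinates, so almost surely every sign sequence of length $n$ is the path of one of them. By (5.5), the multiplier sum has norm at least $b_n\Lambda_n$. □

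*Verification of Example 3.8.* Each coordinate is a function of a finite irreducible aperiodic Markov chain. Hence $(D_j)$ is mixing, and in particular ergodic.

The partial sums of coordinate $i$ follow a prescribed sign sequence of length $n$ with probability at least $4^{-n}/(2i)$. By the Borel–Cantelli lemma, every such sequence occurs in some coordinate. So $\|\widehat S_n\|\ge\Lambda_n/\sqrt n$, by (5.5).

Under W.1–W.3 we have $\mathbb E(\xi_{n1}-\xi_{n2})^2\to2$, and the fourth moments are bounded. Thus
$$\mathbb E|\xi_{n1}-\xi_{n2}|\ge c\quad\text{for large }n.\tag{5.6}$$
Hence $\mathbb E\Lambda_n\ge cn$, while $\mathbb E\Lambda_n^2\le Cn^2$. The Paley–Zygmund inequality gives the stated divergence.

For the CLT, let $K$ be the number of bursts of coordinate $i$ that start and end in $[1,n]$. It is stochastically dominated by a binomial $(n,1/i)$ variable. By symmetry, the final signs $s_l$ of these bursts are, given $K$, independent and symmetric. Moreover $|\sum_{j\le n}D_j(i)|\le2|\sum_{l\le K}s_l|+4$, and for $\lambda\ge0$,
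$$\mathbb E\exp\Big(\lambda\sum_{l\le K}s_l\Big)\le\exp\big(n(\cosh\lambda-1)/i\big)\le\exp\big(n\lambda^2e^\lambda/i\big).$$
Take $\lambda=2\log i/(\eta\sqrt n)$. For $n\ge16/\eta^2$ the last exponent is at most $4\eta^{-2}i^{-1/2}\log^2i$, which is bounded in $i$. Markov's inequality gives $\mathbb P\{|S_n(i)|>3\eta\}\le C_\eta i^{-2}$. Hence
$$\limsup_n\mathbb P\Big\{\sup_{i>I}|S_n(i)|>3\eta\Big\}\le C_\eta/I.$$
Together with Theorem 2.1, this proves weak convergence to a Gaussian law on $c_0$. □

### 5.4. Proof of Theorems 3.4 and 3.5

**Lemma 5.4.** *Assume W.1–W.3, and let $\mathbb B$ have finite cotype. For $y\in\mathbb B^n$ put $Y=\sum_j\xi_{nj}y_j$ and $r^\circ(y)=r(y_1-\bar y,\dots,y_n-\bar y)$. For all large $n$, uniformly in $y$,*
$$(\mathbb E\|Y\|^2)^{1/2}\le Cr(y)\qquad\text{and}\qquad\mathbb P\{\|Y\|\ge c\,r^\circ(y)\}\ge c.$$

*Proof.* Take $h=\lfloor n/2\rfloor$ disjoint ordered pairs $(i_l,j_l)$. Put $z_l=y_{i_l}-y_{j_l}$ and $\eta_l=|\xi_{ni_l}-\xi_{nj_l}|$. Exchanging the weights within any set of pairs preserves their law. So $Y'=\sum_l(\xi_{ni_l}-\xi_{nj_l})z_l$ has the law of $\sum_l\varepsilon_l\eta_lz_l$.

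Let $q\ge2$ be a cotype of $\mathbb B$, and hence of $L^2(\mathbb B)$. Disjoint sets $A_s\subset\{1,\dots,h\}$ then satisfy $\sum_sr(z\mathbf 1_{A_s})^q\le Cr(z)^q$. Take $\lfloor h/k\rfloor$ disjoint random sets of size $k$. This shows that a uniformly distributed set $A$ of size $k$ satisfies $\mathbb Er(z\mathbf 1_A)^q\le C(k/h)r(z)^q$.

Given its size, $\{l:\eta_l>t\}$ is uniformly distributed. Minkowski's inequality and W.3 therefore give
$$(\mathbb E\|Y'\|^2)^{1/2}\le Cr(z)\int_0^\infty\mathbb P\{\eta_1>t\}^{1/q}dt\le Cr(y).$$
The average of $Y'$ over all choices of the pairs is $2hY/(n-1)$. This proves the first bound. Since $Y$ is unchanged when $y$ is centred, the bound also holds with $r^\circ(y)$.

For the second bound, note that $Y-Y'/2$ is unchanged by the exchanges. Two applications of Jensen's inequality give
$$\mathbb E\|Y\|\ge\tfrac12\,\mathbb E\eta_1\ \mathbb E\Big\|\sum_l\varepsilon_{i_l}z_l\Big\|.$$
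For fixed signs, the average of $\sum_l\varepsilon_{i_l}z_l$ over all choices of the pairs is $\frac h{n-1}\sum_j\varepsilon_j(y_j-\bar y)$. By (5.6) and the Kahane–Khintchine inequality, $\mathbb E\|Y\|\ge c\,r^\circ(y)$. The Paley–Zygmund inequality completes the proof. □

The next lemma is an instance of the good-$\lambda$ method of Burkholder, D. L. [5]. Let $(\alpha,\beta)$ stand for either $(M^*,r(M))$ or $(r(M),M^*)$, and let $\alpha_k,\beta_k$ be their values at time $k$. Write $d_k$ for the differences of $M$, and put $d^*_k=\max_{j\le k}\|d_j\|$ and $d^*=\max_kd_k^*$.

**Lemma 5.5.** *(a) If $\|\beta\|_2\le K\|\alpha\|_2$ for all $M$, then for all $a,b>0$,*
$$\mathbb P\{\beta>b\}\le\mathbb P\{\alpha>a\}+K^2(a+\|d^*\|_2)^2/b^2.$$

*(b) If there is no such $K$, then for every $\eta>0$ some martingale has $\alpha\le\eta$ almost surely and $\mathbb P\{\beta>1\}>1/18$.*

*Proof.* For (a), stop the martingale when $\alpha_k$ first exceeds $a$, and use Chebyshev's inequality.

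Suppose that the conclusion of (b) fails for some $\eta$, and put $\delta=1\wedge(\eta/3)$. First let $\|d_k\|\le v_k$, where $(v_k)$ is predictable and nondecreasing, with last value $v$. For $\lambda>0$, let $\mu$ be the first $k$ with $\beta_k>\lambda$. Let $\nu$ be the first $k\ge0$ with $\alpha_k\vee v_{k+1}>\delta\lambda$.

The martingale $M'$ with differences $\mathbf 1\{\mu<k\le\nu\}d_k$ has $\alpha(M')\le3\delta\lambda\le\eta\lambda$. On the event $\{\beta>3\lambda,\ \alpha\vee v\le\delta\lambda\}$ it has $\beta(M')>\lambda$. Apply the supposition to $M'/\lambda$, conditionally on each event $\{\mu=k\}$. This gives
$$\mathbb P\{\beta>3\lambda\}\le\tfrac1{18}\mathbb P\{\beta>\lambda\}+\mathbb P\{\alpha\vee v>\delta\lambda\}.$$
Integration against $2\lambda\,d\lambda$ yields $\|\beta\|_2\le5\delta^{-1}\|\alpha\vee v\|_2$.

In general, the Davis decomposition [5, 10] writes $d_k=d_k'+d_k''$ as a sum of martingale differences, with $\|d_k'\|\le4d_{k-1}^*$ and $\big\|\sum_k\|d_k''\|\big\|_2\le6\|d^*\|_2$. Both functionals are subadditive and are bounded by the sum of the norms of the differences. Also $d^*\le2\alpha$. So a finite $K$ exists, which proves (b). □

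**Reduction to remainders.** Fix a regular array. Choose functionals $e_1,e_2,\dots\in\mathbb B^*$ such that the $e_k(Z)$ form an orthonormal basis, possibly finite or empty, of the closure of $\{f(Z):f\in\mathbb B^*\}$ in $L^2$. Put
$$P_lx=\sum_{k\le l}e_k(x)\,\mathbb E[Ze_k(Z)],\qquad U_l=I-P_l.$$
Then $P_lZ$ is the conditional expectation of $Z$ given $(e_k(Z))_{k\le l}$. Hence $\mathbb E\|U_lZ\|\to0$. From now on, "negligible" refers to $l\to\infty$ in place of $\delta\to0$.

By the finite-dimensional convergence proved after Lemma 5.2,
$$\widehat S_n\rightsquigarrow_PZ\quad\Longleftrightarrow\quad\|U_l\widehat S_n\|\text{ is negligible}.\tag{5.7}$$
We also claim that
$$\text{the partial sums are tight}\quad\Longleftrightarrow\quad\max_k\|U_lS_{nk}\|\text{ is negligible}.\tag{5.8}$$

Consider any fixed finite-dimensional linear image of $(S_{nk})_k$. Stop it when the trace of its quadratic variation first exceeds the limiting trace plus 1. By A.1, the stopped martingales are bounded in $L^2$. They equal the original ones with probability tending to 1. In particular $\max_k\|P_lS_{nk}\|$ is bounded in probability, which proves the implication from right to left.

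Conversely, fix $l$ and $\eta$. Take $\eta'>0$ with $\eta'\|U_l\|\le\eta/8$, and the compact set $K$ corresponding to $\eta'$. By compactness there are finitely many unit functionals $f_i$ such that
$$\|U_lx\|\le\max_i|f_i(U_lx)|+\eta/2\quad\text{whenever }\operatorname{dist}(x,K)\le\eta'.$$
Apply Doob's inequality and Theorem 2.1 to the stopped martingale $(f_i(U_lS_{nk}))_i$. Its terminal values are uniformly integrable, so
$$\limsup_n\mathbb P\Big\{\max_k\|U_lS_{nk}\|>\eta\Big\}\le\eta'+2\,\mathbb E\|U_lZ\|/\eta.$$
As $\eta'$ is arbitrarily small, (5.8) follows. With Theorem 2.1, it also shows that tight partial sums imply $S_n\rightsquigarrow Z$.

*Proof of Theorem 3.4.* Suppose that (i) holds and that the partial sums are tight. By (5.8), A.1 and Lemma 5.5(a), $r((U_lV_{nj})_j)$ is negligible. Since $\mathbb B$ has finite cotype, Lemma 5.4 and (5.7) give (ii). Clearly (ii) implies (iii).

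Now suppose that $\mathbb B$ is not UMD⁺. Let $(B_t)_{t\le1}$ be a real Brownian motion. For a deterministic square integrable function $v$ with values in a finite-dimensional subspace of $\mathbb B$, put $Z_v=\int_0^1v\,dB$ and $\gamma(v)=(\mathbb E\|Z_v\|^2)^{1/2}$. We first show that there is an absolute constant $c>0$ with the following property. For every $\eta>0$, some adapted step process $\phi$ with finitely many possible paths satisfies
$$\Big\|\int_0^1\phi\,dB\Big\|_2\le2\eta,\qquad\mathbb P\{\gamma(\phi)\ge c\}\ge c.\tag{5.9}$$

Take the martingale given by Lemma 5.5(b), and approximate it by its conditional expectations along a finite subfiltration. This gives a finitely valued martingale $M$, of some length $N$, with $M^*\le\eta$ and $\mathbb P\{r(M)>1/2\}\ge1/20$.

Divide $[0,1]$ into $N$ groups of three intervals. We construct a copy of the differences of $M$ recursively. Given $d_1,\dots,d_{k-1}$, use the Brownian increments on the first and third intervals of group $k$ to draw independent variables $Y_k$ and $Y_k'$ from the conditional law of the next difference. Let $\theta_k$ be the indicator that the increment on the second interval is positive. Put
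$$d_k=\theta_kY_k+(1-\theta_k)Y_k'.$$
The sequence $(d_k)$ has the required law, even conditionally on the Brownian increments inside all the second intervals.

By Itô's representation theorem in finite dimension, $\sum_kd_k=\int_0^1\phi\,dB$ for some adapted $\phi$. On the second interval of group $k$ we have $\phi=Y_k\psi_k$, where $\theta_k-\frac12=\int\psi_k\,dB$. Put $\tau_k=(\int\psi_k^2\,dt)^{1/2}$, which is positive almost surely. The variables $\chi_k=\theta_k(1\wedge\tau_k)$ lie in $[0,1]$ and are independent of $(d_k)$. By Brownian scaling, their common mean is a positive absolute constant.

Since $\theta_kY_k=\theta_kd_k$, Jensen's inequality and the contraction property of $r$ give
$$\gamma(\phi)\ge\sqrt{2/\pi}\;r\big((\tau_kY_k)_k\big)\ge\sqrt{2/\pi}\;r\big((\chi_kd_k)_k\big).$$
Given $(d_k)$, the variable $r((\chi_kd_k)_k)$ is at most $r(d)$ and has mean at least $r(d)\,\mathbb E\chi_1$. Thus $\mathbb P\{\gamma(\phi)\ge c\}\ge c$. Approximate $\phi$ in $L^2$ by finitely valued adapted step processes in the same finite-dimensional space. After decreasing $c$, we obtain (5.9).

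Let $(T_n)$ be an estimator as in (iii). For $\phi$ as in (5.9), put
$$V_{nj}^\phi=\int_{(j-1)/n}^{j/n}\phi\,dB.$$
For each of the finitely many paths $v$ of $\phi$, the array $V^v$ has independent Gaussian entries in a finite-dimensional space. It is regular, with tight partial sums and limit $Z_v$. So $T_n$ is consistent for it.

On $\{\phi=v\}$ the arrays $V^\phi$ and $V^v$ coincide. On that event, therefore, $T_n(V^\phi_{n1},\dots,V^\phi_{nn})$ converges in probability to the law of $Z_v$. By (5.9) and (2.2), there is an absolute $c'>0$ such that, for all large $n$, this estimate is at distance at least $c'$ from the point mass at 0, with probability at least $c'$.

Take $\phi_s$ as in (5.9) with $\eta=1/s$. Choose an increasing sequence $(n_s)$ such that the last statement holds for $\phi_s$ whenever $n\ge n_s$. Use $\phi_s$ in the rows $n_s\le n<n_{s+1}$. By Doob's inequality, the resulting array has $\mathbb E\max_k\|S_{nk}\|^2\to0$. It is thus regular, with tight partial sums and $Z=0$. The estimator is not consistent for it, which contradicts (iii). □

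*Proof of Theorem 3.5.* Let $\mathbb B$ be UMD. By Theorem 3.4, tight partial sums imply $\widehat S_n\rightsquigarrow_PZ$.

Conversely, suppose that $\widehat S_n\rightsquigarrow_PZ$. Put $y_j=U_lV_{nj}$, $M_k=\sum_{j\le k}y_j$, $y^*=\max_j\|y_j\|$ and $r_k=r(y_1,\dots,y_k)$. By (5.7) and Lemma 5.4, $r^\circ(y)$ is negligible. We have
$$r_k\le r^\circ(y)+\sqrt k\,\|\bar y\|,\qquad\|M_k-k\bar y\|\le\sqrt k\,r^\circ(y),\qquad\|M_k\|\le ky^*.$$
The middle inequality follows by applying a norming functional and the Cauchy–Schwarz inequality. Together they give
$$r_k\le2r^\circ(y)+(y^*\|M_k\|)^{1/2}.$$

Let $\tau$ be the first $k$ with $r_k>\eta$, and let $\tau=n$ if there is none. By UMD⁻, $\|M_\tau\|_2\le K(\eta+\|y^*\|_2)$. So $y^*\|M_\tau\|\to0$ in probability for fixed $l$, by A.1. Therefore
$$\limsup_n\mathbb P\{r_n>\eta\}\le\limsup_n\mathbb P\{r^\circ(y)>\eta/4\}.$$
Thus $r(y)$ is negligible. Lemma 5.5(a) and (5.8) show that the partial sums are tight.

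Now suppose that the equivalence holds for all regular arrays. By Theorem 3.4, $\mathbb B$ is UMD⁺, and so it has finite cotype. If it were not UMD⁻, Lemma 5.5(b) would give martingales $M^{(s)}$ with $r(M^{(s)})\le1/s$ and $\mathbb P\{(M^{(s)})^*>1\}>1/18$.

Use their differences, padded with zeros, as the rows of an array, with $s=s(n)\to\infty$ slowly enough that they fit. This array is regular with $Z=0$, and $\widehat S_n\rightsquigarrow_P0$ by Lemma 5.4. Here $U_l=I$, so by (5.8) its partial sums are not tight. This contradiction shows that $\mathbb B$ is UMD. □
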